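# Ergodicity and Equilibrium Law of the Full-Step Gauss-Newton Method for Models with Rough Fine Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-step Gauss-Newton methods are repelled by local minima that are unstable under mirroring of the data. We determine where the iterates go instead, for models with $n$ periodic parameters and $m\ge n+2$ measurements. The model is the sum of an arbitrary smooth trend with nonzero residual and a stationary Gaussian fine structure with independent components. The fine structure has a large slope $\sigma$ and a correlation length below a fixed negative power of $\sigma$. Suppose that it is once but not twice differentiable, in a precise spectral sense. Then, with high probability, the deterministic iteration has a unique invariant density, mixes exponentially fast, and equidistributes from almost every starting point. For least squares, this density is proportional to $\mathrm{RSS}^{-(m-n)}$ up to an error $O(\sigma^{-1/2})$, where RSS is the residual sum of squares of the trend. Ergodicity also holds for the Generalized Gauss-Newton method with any smooth loss whose Hessian is positive definite. For smooth fine structure we prove the same law on a long finite horizon. For least squares on $\mathbb R^n$ with a linearly growing trend we obtain a diffusion limit, which has an equilibrium if $m>3n/2$ and escapes to infinity if $m<3n/2$.

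## 1. INTRODUCTION

This paper concerns estimation problems with convex-over-nonlinear structure,

$$\min_w\; f(w):=\phi(F(w)), \tag{1}$$

with $n$ parameters, a residual $F(w)\in\mathbb R^m$ with Jacobian $J(w)$, and an outer convexity $\phi$. The full-step Generalized Gauss-Newton method (GGN) iterates as

$$w_{k+1}=T(w_k):=w_k+u\big(J(w_k),F(w_k)\big),\qquad u(J,r):=-\big(J^\top\nabla^2\phi(r)J\big)^{-1}J^\top\nabla\phi(r). \tag{2}$$

For $\phi(v)=\frac12\|v\|^2$ this is the classical Gauss-Newton method (GN), which then coincides with Sequential Convex Programming.

The local behavior of (2) is well understood. Messerer, Baumgärtner and Diehl [10] give its exact contraction rate $\alpha$ at a local minimizer. Extending work of Bock et al. [5, 6], they show for symmetric losses that $\alpha>1$ occurs only at minimizers that do not survive a mirroring of the measurements. In this sense divergence is desirable. However, repulsion from a bad minimizer does not tell us whether the iterates go anywhere better. They might cycle around it, wander without regard to the objective, or escape to infinity.

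We answer this question for a class of problems in which spurious minimizers are everywhere. The residual is

$$F(w)=\bar F(w)+a\,G(w), \tag{3}$$

where $\bar F$ is a smooth trend and $G$ is one fixed realization of a Gaussian field with short correlation length $\ell$. The amplitude $a$ is small, while the slope $\sigma:=a/\ell$ is large. Thus $f$ is uniformly close to $\bar f:=\phi(\bar F)$, but its derivatives are dominated by the fine structure. The method uses the exact Jacobian of $F$, with no random numbers and no step size.

Our main result, Theorem 2.5, concerns periodic parameters, nonzero residuals, $m\ge n+2$, well separated scales and fine structure that is not twice differentiable. It states that, with high probability, the map $T$ is exponentially mixing. For least squares, almost every orbit distributes its time approximately according to

$$\rho_{\rm eq}(w)\;\propto\;\bar f(w)^{-(m-n)}. \tag{4}$$

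This law does not depend on the fine structure, and the trend need not be convex. For Gaussian measurement noise of unknown level, with a flat prior on $w$ and the scale-invariant prior on the noise level, the posterior of the trend model is proportional to $\bar f^{-m/2}$. Hence the divergent GN iteration samples this posterior raised to the power $2(m-n)/m$.

### Outline

Section 2 states the assumptions and the main theorem. Section 3 analyzes the Markov chain that results if $G$ is redrawn in every iteration. Section 4 proves the main theorem by showing that the transfer operator of the single map $T$ is close in operator norm to that of the chain. Section 5 draws the consequences for optimization and treats unbounded parameters.

The closest earlier work is by Kong and Tao [9], who study gradient descent with large steps on two-scale objectives. The idea of comparing the iteration with a Markov chain that has an approximate Gibbs law is theirs. They assume the existence of absolutely continuous invariant distributions for the deterministic map, and they support mixing numerically. We prove both properties, with a rate, for a different method and for rougher fine structure than theirs.

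Dunbar et al. [8] motivate rapidly fluctuating forward models by climate model calibration. Their formal multiscale analysis, for fluctuations of fixed amplitude, favors derivative-free ensemble methods. Negative powers of the loss are known as stationary laws of diffusion models for stochastic gradient descent [11, 16], where the noise is external. For a different class of randomly drawn deterministic maps, Dolgopyat, Fayad and Okunev [7] obtain mixing estimates over long finite times.

The difficulty with infinite times is that an orbit returns arbitrarily close to points it has already visited, so that its Jacobians are not independent. We use the principle that rough Gaussian fields have smooth occupation densities, which goes back to Berman [4], together with matrix concentration inequalities [14]. Deterministic and random transfer operators are usually compared in the opposite direction, starting from a map already known to be mixing [2].

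### Notation and preliminaries

The torus is $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, and "almost every" refers to Lebesgue measure. For $\nu\in\mathbb Z^n$ we write $|\nu|$ for the maximum norm and $\chi_\nu(w)=e^{2\pi i\nu^\top w}$. The Sobolev space $H^s$ has the norm $\|\rho\|_{H^s}^2=\sum_\nu(1+|\nu|)^{2s}|\hat\rho(\nu)|^2$. The pseudoinverse of a matrix $H$ is $H^+$, and the Jacobian of $\bar F$ is $\bar J$. A standard Gaussian matrix has independent $N(0,1)$ entries. Where $J(w)$ is rank deficient we set $T(w)=w$.

Positive constants $c,C$ may change from line to line. They may depend on $n$, $m$, $\phi$, $\bar F$ and the covariance $R$ introduced below, but never on $\sigma$ or $\ell$.

We use two inequalities from [14, Thms. 4.1.1 and 5.1.1]. For fixed $d_1\times d_2$ matrices $Y_j$ and independent random signs $\varepsilon_j$,

$$\mathbb E\Big\|\sum\varepsilon_jY_j\Big\|\le\sqrt{2\log(d_1+d_2)}\;\max\Big\{\Big\|\sum Y_j^*Y_j\Big\|,\Big\|\sum Y_jY_j^*\Big\|\Big\}^{1/2}. \tag{5}$$

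For independent positive semidefinite $d\times d$ matrices with $\|Z_j\|\le M$,

$$\mathbb E\Big\|\sum Z_j\Big\|\le2\Big\|\sum\mathbb EZ_j\Big\|+M\log d. \tag{6}$$

### Illustrative Example

**Example 1.1.** We estimate the delay $w\in\mathbb T^1$ of a periodic signal from $m=12$ samples at $x_i=i/12$. The model is $M_i(w)=\cos2\pi(x_i+w)+\cos6\pi(x_i+w)$, and the data are $\eta_i=M_i(0)+(-1)^i/2$. For $\bar F=M-\eta$ and least squares,

$$\bar f(w)=6\left(\tfrac94-\cos2\pi w-\cos6\pi w\right).$$

The global minimum is $\bar f(0)=1.5$. There are two bad local minima at $w\approx\pm0.317$, with $\bar f\approx10.23$. Their contraction rate is $\alpha\approx0.18$, so that without fine structure they attract GN.

## 2. THE MODEL AND ITS EQUILIBRIUM DENSITY

### 2.1. Assumptions

**Assumption 2.1 (Trend).** We have $m\ge n+2$. The functions $\phi:\mathbb R^m\to\mathbb R$ and $\bar F:\mathbb T^n\to\mathbb R^m$ are $C^\infty$, with $\nabla^2\phi\succ0$ everywhere and $\nabla\phi(\bar F(w))\ne0$ for all $w$.

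This admits the least-squares and pseudo Huber losses. For both, the last condition says that the trend does not fit the data exactly.

**Assumption 2.2 (Fine structure).** The covariance function $R:\mathbb R^n\to\mathbb R$ has Hölder continuous second derivatives, vanishes outside the unit ball, and satisfies $-\nabla^2R(0)=I$. The $m$ components of $G$ are independent centered Gaussian fields on $\mathbb T^n$ with covariance $\sum_{j\in\mathbb Z^n}R((w-w'+j)/\ell)$, where $\ell\le1/4$.

We use a $C^1$ version of $G$ [1, Chap. 1] and write

$$J(w)=\bar J(w)+\sigma X(w),\qquad X(w):=\ell\,\frac{\partial G}{\partial w}(w).$$

For fixed $w$, the matrix $X(w)$ is standard Gaussian. It is independent of $G(w)$, because $\nabla R(0)=0$.

**Assumption 2.3 (Roughness).** For some $\beta\in(0,1)$, the Fourier transform of $R$ satisfies $\hat R(\omega)\ge c(1+\|\omega\|)^{-n-2-2\beta}$.

This excludes twice differentiable fields, although $\beta$ may be arbitrarily close to one. Both assumptions hold, with $\beta=1/2$, for a suitable multiple of Wendland's function $(1-\|x\|)_+^{j}(j\|x\|+1)$ with $j=\lfloor n/2\rfloor+3$ [15, Chaps. 9–10]. Its regularity is that of the Matérn-3/2 kernel. Assumption 2.3 is used only in Section 4.

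### 2.2. The Equilibrium Density

For a standard Gaussian $X\in\mathbb R^{m\times n}$ we define

$$b(w):=\frac1n\bar J(w)^\top\mathbb E\big[X\,u(X,\bar F(w))\big],\qquad D(w):=\frac1{2n}\mathbb E\big\|u(X,\bar F(w))\big\|^2>0. \tag{7}$$

These functions are finite and smooth, as Section 3.1 will show. By the theory of periodic elliptic equations [3, Chap. 3], exactly one probability density $\rho_{\rm eq}$ on $\mathbb T^n$ solves

$$\Delta(D\rho_{\rm eq})=\operatorname{div}(b\rho_{\rm eq}), \tag{8}$$

and it is smooth and positive.

**Proposition 2.4.** *For $\phi(v)=\frac12\|v\|^2$ we have*

$$b=-\frac{\nabla\bar f}{m},\qquad D=\frac{\bar f}{m(m-n-1)}, \tag{9}$$

*and $\rho_{\rm eq}$ is given by (4).*

*Proof.* Here $u(X,r)=-X^+r$. By rotational invariance, $\mathbb E[XX^+]$ and $\mathbb E[(X^+)^\top X^+]$ are multiples of $I_m$. Their traces are $n$ and $\mathbb E\operatorname{tr}(X^\top X)^{-1}=n/(m-n-1)$, which gives (9). Differentiation shows that $\rho=\bar f^{-(m-n)}$ satisfies $\nabla(D\rho)=b\rho$, and therefore (8). $\square$

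### 2.3. The Main Theorem

We state the theorem here and prove it in Section 4. The probability in it refers only to the choice of the model. Once $G$ is drawn, it stays fixed for all iterations.

**Theorem 2.5 (Ergodicity of GGN).** *Let Assumptions 2.1–2.3 hold. There are $p,s,\kappa>0$, depending only on $n$ and $\beta$, and constants $\sigma_0,c,C$ such that the following holds whenever $\sigma\ge\sigma_0$ and $\ell\le\sigma^{-p}$. With probability at least $1-\ell^\kappa$:*

*(a) The map $T$ has exactly one invariant probability density $\rho_*$, and*
$$\|\rho_*-\rho_{\rm eq}\|_{L^2}\le C\sigma^{-1/2}.$$

*(b) If $w_0$ has any density $\rho_0\in H^s$, then $w_k$ has a density $\rho_k$ with*
$$\|\rho_k-\rho_*\|_{H^s}\le C\sigma^{2n}e^{-ck/\sigma^2}\|\rho_0\|_{H^s}\qquad\text{for all }k\ge0.$$

*(c) For almost every $w_0$, all $J(w_k)$ have full rank. For every bounded Borel function $\psi$ and almost every $w_0$,*
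$$\lim_{k\to\infty}\frac1k\sum_{j=1}^k\psi(w_j)=\int\psi\rho_*.$$

A scaling argument, which the proofs do not use, explains the connection with mirroring. For smooth $G$, the Gauss-Newton Hessian has typical size $\sigma^2$, while the neglected curvature has size $a/\ell^2=\sigma^2/a$. The rate $\alpha$ of [10] is thus typically of order $1/a\gg1$. Under Assumption 2.3 the curvature is unbounded at small scales.

## 3. ANALYSIS OF THE AVERAGED ITERATION

In this section and the next, Assumptions 2.1 and 2.2 hold, $\sigma$ is sufficiently large, and $\ell\le\sigma^{-2}$. In particular, $a\le\ell^{1/2}\le\sigma^{-1}$.

### 3.1. The Distribution of a Single Step

We first write every step as one fixed function of a Gaussian matrix. For $\xi\in\mathbb R^m$ let $r=\bar F(w)+\xi$, $W=\nabla^2\phi(r)$ and $y=W^{-1/2}\nabla\phi(r)$, so that $u(J,r)=-(W^{1/2}J)^+y$.

For $\xi=0$, the smooth map $w\mapsto y/\|y\|$ misses some unit vector $\mathbf e$, because $n<m-1$. By compactness there is $r_0>0$ such that $y\neq0$ and $y/\|y\|\ne\mathbf e$ whenever $\|\xi\|\le r_0$. Let $O$ be the Householder reflection exchanging $y/\|y\|$ and $\mathbf e$. Then $S(w,\xi):=OW^{1/2}/\|y\|$ is smooth and invertible for $\|\xi\|\le r_0$, and

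$$u(J,r)=z(SJ),\qquad z(H):=-H^+\mathbf e.$$

We set $z(H)=0$ for rank deficient $H$. Let $\xi(w)$ be the projection of $aG(w)$ onto the ball of radius $r_0$, and define

$$\widetilde T(w):=w+\sigma^{-1}z(H(w)),\qquad H(w):=S(w,\xi(w))\big(X(w)+\sigma^{-1}\bar J(w)\big). \tag{10}$$

We have $\widetilde T=T$ on the event $\mathcal E:=\{\sup_w\|aG(w)\|\le\ell^{1/4}\}$. Covering the torus by $C\ell^{-n}$ balls of radius $\ell$ and applying Borell's inequality [1, Thm. 2.1.1] on each gives

$$\mathbb P(\mathcal E^c)\le C\ell^{-n}\exp(-c\ell^{-1/2}). \tag{11}$$

Given $\xi(w)=\xi$, the matrix $H(w)$ has a Gaussian density $\Gamma(w,H)$, which depends smoothly on $(w,\xi,\sigma^{-1})$. We have $\Gamma\ge ce^{-C\|H\|^2}$, and $\Gamma$ and its parameter derivatives of any fixed order are bounded by $Ce^{-c\|H\|^2}$.

For standard Gaussian $X$, each diagonal entry of $(X^\top X)^{-1}$ is the reciprocal of a chi-squared variable with $m-n+1\ge3$ degrees of freedom. Hence

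$$\int\|z(H)\|^{5/2}e^{-c\|H\|^2}\,dH<\infty. \tag{12}$$

It follows that $M_1:=\int z\,\Gamma\,dH$ and $M_2:=\int zz^\top\Gamma\,dH$ are smooth in $(w,\xi,\sigma^{-1})$, including at $\sigma^{-1}=0$.

To expand these moments, write $u=u(X,r)$ and note that $u(XQ,r)=Q^\top u(X,r)$ for orthogonal $Q$. This implies

$$\mathbb Eu=0,\qquad \mathbb E[uu^\top]=\tfrac1n\mathbb E\|u\|^2I,\qquad \mathbb E[u_jX_{il}]=\tfrac1n\delta_{jl}\,\mathbb E[(Xu)_i].$$

Shifting $X$ by $\sigma^{-1}\bar J$ multiplies its density by $\exp(\sigma^{-1}\langle\bar J,X\rangle-\frac12\sigma^{-2}\langle\bar J,\bar J\rangle)$. So at $\xi=0$ and $\sigma^{-1}=0$, the derivative of $M_1$ with respect to $\sigma^{-1}$ is $b$, and $M_2=2DI$. Thus $b$ and $D$ are smooth, and in the $C^2$ norm with respect to $w$,

$$M_1=\sigma^{-1}\big(b+O(\|\xi\|+\sigma^{-1})\big),\qquad M_2=2DI+O(\|\xi\|+\sigma^{-1}). \tag{13}$$

The function $z$ is singular at rank deficient matrices. Nevertheless, the step has a smooth distribution. We show this by Gaussian integration by parts, as in Malliavin calculus, along a vector field that has no singularities.

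**Lemma 3.1.** *Let $H=\bar H+\tau SX$ with $X$ standard Gaussian, $0<\tau\le1$ and $\|S\|,\|S^{-1}\|\le C$. Then for all $q\in\mathbb N$ and $\omega\in\mathbb R^n\setminus\{0\}$,*

$$\big|\mathbb E\,e^{i\omega^\top z(H)}\big|\le C_q\left(\frac{(1+\|\bar H\|)^2}{\tau\|\omega\|}\right)^q.$$

*Proof.* Let $v=\omega/\|\omega\|$ and define the quadratic vector field

$$V(H):=\Omega H,\qquad \Omega:=(\mathbf e^\top Hv)I+Hv\,\mathbf e^\top-\mathbf e\,(Hv)^\top.$$

We have $\Omega\mathbf e=Hv$. Since $\Omega$ is a multiple of the identity plus a skew-symmetric matrix, $e^{t\Omega}$ is a multiple of an orthogonal matrix. Therefore $(e^{t\Omega}H)^+e^{t\Omega}\mathbf e=H^+\mathbf e$. Differentiating at $t=0$ shows that, for $H$ of full rank, the derivative of $z$ along $V$ is $H^+\Omega\mathbf e=v$.

In the variable $X$, the field becomes $U(X)=\tau^{-1}S^{-1}V(\bar H+\tau SX)$. This is a polynomial of degree two with coefficients bounded by $C(1+\|\bar H\|)^2/\tau$. For any polynomial $g(X)$, integration by parts gives

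$$i\|\omega\|\,\mathbb E\big[g\,e^{i\omega^\top z}\big]=\mathbb E\big[\big(g\langle U,X\rangle-\operatorname{div}(gU)\big)e^{i\omega^\top z}\big]. \tag{14}$$

To justify (14), insert the factor $\zeta(\det(H^\top H)/\varepsilon)$, where $\zeta$ is smooth, zero near $0$, and one on $[1,\infty)$. The derivative of $\det(H^\top H)$ along $V$ is $2n(\mathbf e^\top Hv)\det(H^\top H)$. So the derivative of the inserted factor along $V$ is bounded by $C\|H\|$, and it tends to zero almost everywhere as $\varepsilon\to0$. Dominated convergence yields (14).

Applying (14) $q$ times, starting from $g=1$, proves the lemma. $\square$

### 3.2. Linear Convergence Rate

The transfer operator $L$ sends a measure $\rho$ to its image under $\widetilde T$, so that

$$\widehat{L\rho}(\nu)=\int\chi_{-\nu}(\widetilde T(w))\,\rho(dw).$$

Its mean $P:=\mathbb EL$ is the transition operator of the Markov chain in which $G$ is redrawn at every step. Both operators preserve mass and positivity.

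Conditioning on $G(w)$ and using Lemma 3.1 with $\tau=1$ gives $|\mathbb E\chi_\nu(\widetilde T(w))|\le C_q(\sigma/|\nu|)^q$. Summing over $\nu$, we obtain for $0\le s\le n/2$ and every signed measure $\rho$ of total variation at most one,

$$\|P\rho\|_{L^\infty}+\|P\rho\|_{H^s}\le C\sigma^n. \tag{15}$$

**Lemma 3.2.** *For every $\rho\in L^2$ with $\int\rho=0$,*

$$\|P^k\rho\|_{L^2}\le C(1-c\sigma^{-2})^k\|\rho\|_{L^2}. \tag{16}$$

*Moreover, $P$ has an invariant density $\rho_P$ with $\|\rho_P-\rho_{\rm eq}\|_{L^2}\le C\sigma^{-1/2}$.*

*Proof.* The law of $\xi(w)$ does not depend on $w$. Hence $P$ is the average over $\xi$ of the operators

$$P_\xi\rho(w)=\int(\rho\,\Gamma)\big(w-\sigma^{-1}z(H),H\big)\,dH.$$

Take $\rho=\rho_{\rm eq}$ and expand the integrand to second order in the displacement $d=\sigma^{-1}z(H)$. The remainder is at most $Ce^{-c\|H\|^2}\min\{\|d\|^2,\|d\|^3\}$, and this minimum is at most $\|d\|^{5/2}$. By (12),

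$$P_\xi\rho_{\rm eq}=\rho_{\rm eq}-\sigma^{-1}\operatorname{div}(\rho_{\rm eq}M_1)+\tfrac12\sigma^{-2}\sum_{i,j}\partial_i\partial_j(\rho_{\rm eq}M_{2,ij})+O(\sigma^{-5/2}).$$

After inserting (13), the leading terms cancel by (8). Since $\mathbb E\|\xi\|\le Ca\le C/\sigma$,

$$\|P\rho_{\rm eq}-\rho_{\rm eq}\|_{L^\infty}\le C\sigma^{-5/2}. \tag{17}$$

Next, let $\psi\in L^2$ be real and let $P^*\psi(w)=\mathbb E\psi(\widetilde T(w))$. The lower bound on $\Gamma$ shows that the law of $\widetilde T(w)$ dominates $c$ times the law of $w+z_0/\sigma$, where $z_0=z(\tau X)$ for a small fixed $\tau$. Because a variance is the minimal mean squared deviation from a constant,

$$\operatorname{Var}\psi(\widetilde T(w))\ge c\operatorname{Var}\psi(w+z_0/\sigma).$$

By Lemma 3.1, $z_0$ has a density. Its characteristic function $\varphi_0$ therefore satisfies $1-|\varphi_0(\omega)|^2\ge c\min\{1,\|\omega\|^2\}$. Write $\operatorname{Var}_{\rm eq}$ for the variance under $\rho_{\rm eq}$. Parseval's identity gives

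$$\int\operatorname{Var}\psi(\widetilde T(w))\,\rho_{\rm eq}(w)\,dw\ge c\sum_\nu|\hat\psi(\nu)|^2\big(1-|\varphi_0(2\pi\nu/\sigma)|^2\big)\ge c\sigma^{-2}\operatorname{Var}_{\rm eq}\psi.$$

The left side equals $\int\psi^2P\rho_{\rm eq}-\int(P^*\psi)^2\rho_{\rm eq}$. If $\int\psi\rho_{\rm eq}=0$, then (17) yields

$$\operatorname{Var}_{\rm eq}(P^*\psi)\le\big(1+C\sigma^{-5/2}-c\sigma^{-2}\big)\operatorname{Var}_{\rm eq}\psi.$$

This extends to all $\psi$, since $P^*$ preserves constants. For $\int\rho=0$ we have

$$\Big(\int\rho^2/\rho_{\rm eq}\Big)^{1/2}=\sup\Big\{\int\rho\psi:\operatorname{Var}_{\rm eq}\psi\le1\Big\},$$

so (16) follows by duality for large $\sigma$. Finally, $\rho_P=\rho_{\rm eq}+\sum_{k\ge0}P^k(P\rho_{\rm eq}-\rho_{\rm eq})$ is the limit of the densities $P^k\rho_{\rm eq}$. The stated bound follows from (16) and (17). $\square$

### 3.3. Finite Horizons

The next result does not need Assumption 2.3, and so it covers $C^\infty$ models.

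**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, with $\sigma\ge\sigma_0$ and $\ell\le\sigma^{-2}$. For every fixed $w_0$, every Borel function with $|\psi|\le1$ and every $k\geq1$, the iterates (2) satisfy*

$$\mathbb E\Big|\frac1k\sum_{j=1}^k\psi(w_j)-\int\psi\rho_{\rm eq}\Big|\le C\Big(\sigma^{-1/2}+\sigma\sqrt{\frac{\log\sigma}k}+k^2a^n\Big).$$

*Proof.* By (11) we may replace $T$ by $\widetilde T$. Reveal the pairs $(G(w_j),X(w_j))$ one at a time. Each $w_j$ is a function of the earlier pairs. By induction, the conditional law of $G$ given these pairs is the Gaussian law conditioned on their values at $w_0,\dots,w_{j-1}$, with these points regarded as fixed. If $w_j$ has distance at least $\ell$ from all of them, the pair at $w_j$ has its unconditional law.

We can therefore couple the orbit with the Markov chain until the first point that lies within $\ell$ of an earlier one. By (15), such a point occurs within $k$ steps with probability at most $Ck^2\sigma^n\ell^n=Ck^2a^n$.

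By (15) and (16), after $k_0=\lceil C\sigma^2\log\sigma\rceil$ steps the chain is within $\sigma^{-1}$ of stationarity in total variation. The initial steps change the average by at most $2\min\{1,k_0/k\}\le2\sqrt{k_0/k}$. For the stationary chain, (16) applied to $(\psi-\int\psi\rho_P)\rho_P$ bounds the covariance at lag $j$ by $C(1-c\sigma^{-2})^j$. Its time average thus has variance at most $C\sigma^2/k$ and mean $\int\psi\rho_P$. Lemma 3.2 completes the proof. $\square$

## 4. GLOBAL ANALYSIS OF THE DETERMINISTIC ITERATION

The coupling above ends when the orbit revisits a neighborhood. To cover all times, we compare $L$ with $P$ directly. We now impose Assumption 2.3 and fix

$$1<\gamma<\min\{2,1/\beta\},\qquad\beta\gamma<\theta<1,\qquad\delta:=\frac{\theta-\beta\gamma}2,\qquad s:=\frac{(\gamma-1)n}4.$$

We assume $\ell\le\sigma^{-p}$ with $p:=\max\{8,\,2/\delta,\,12(n+3)/s\}$. With $K_0:=\ell^{-1/2}$, we assign to each integer frequency $K\ge1$ the length

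$$h_K:=\ell\quad\text{if }K\le K_0,\qquad h_K:=\ell K^{-\gamma}\quad\text{if }K>K_0.$$

The first lemma shows that oscillations of frequency $K$ are averaged out by randomness on the scale $h_K$, which is much shorter than $1/K$. This is where $\beta<1$ is needed.

**Lemma 4.1.** *For each $K$, the field $G$ has the law of a sum $G'+G''$ of independent fields with the following properties, where $\mathbb E'$ is the expectation given $G'$.*

*(i) Given $G'$, the restrictions of $\widetilde T$ to sets at mutual distance at least $h_K$ are independent.*

*(ii) If $K\le K_0$, then $G'=0$. If $K>K_0$, then for all $q\in\mathbb N$, all $w$ and all $|\nu|\ge K^\theta$,*

$$\mathbb E\big|\mathbb E'\chi_\nu(\widetilde T(w))\big|^2\le C_qK^{-q}. \tag{18}$$

*Proof.* For $K\le K_0$ take $G''=G$. Otherwise let $t=K^{-\gamma}$. Fix a $C^\infty$ covariance $R_1$, supported in the unit ball, with $-\nabla^2R_1(0)=I$. Since $\hat R_1$ decays rapidly,

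$$t^{n+2+2\beta}\hat R_1(t\omega)\le C(t^{-1}+\|\omega\|)^{-n-2-2\beta}\le C\hat R(\omega).$$

Thus $R''(x):=c_1^2t^{2+2\beta}R_1(x/t)$ and $R':=R-R''$ are both covariances, for some $c_1\in(0,1]$ independent of $t$. Build $G'$ and $G''$ from them as in Assumption 2.2. The field $G''$ has correlation range $t\ell=h_K$, which gives (i).

Correspondingly, $X(w)=X'(w)+c_1t^\beta X''(w)$. Here $X''(w)$ is standard Gaussian and independent of $(G',G''(w))$, while the entries of $X'(w)$ have variance at most one. Conditioning on $(G',G''(w))$ fixes $S$ in (10). Lemma 3.1 with $\tau=c_1t^\beta$ then gives

$$\big|\mathbb E'\chi_\nu(\widetilde T(w))\big|\le C_q(1+\|X'(w)\|)^{2q}\Big(\frac{\sigma}{t^\beta|\nu|}\Big)^q.$$

We have $\sigma\le K_0^{2/p}\le K^\delta$, so the last fraction is at most $K^{\delta+\beta\gamma-\theta}=K^{-\delta}$. As $q$ is arbitrary, (18) follows. $\square$

For given $K$, partition the torus into congruent cubes, called cells, with side length in $[h_K,2h_K]$ and an even number of cells per axis. The parities of their indices divide the cells into $2^n$ classes. Property (i) applies within each class. We will only estimate expectations, so we may use a different decomposition of $G$ for each $K$.

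The next lemma limits how much $\widetilde T$ can concentrate mass. Let $A_K$ be the smallest number such that

$$\int|g(\widetilde T(w))|^2\,dw\le A_K\|g\|_{L^2}^2 \tag{19}$$

for all trigonometric polynomials $g$ with frequencies $|\nu|\le2K$.

**Lemma 4.2.** *We have $\mathbb EA_K\le C\sigma^n(\log3K)^C$ for all $K$.*

*Proof.* Let $\mu$ be the image of Lebesgue measure under $\widetilde T$. Then $A_K=\|Z\|$, where $Z$ is the matrix of the form $g\mapsto\int|g|^2d\mu$ in the Fourier basis. Splitting the integral in (19) over the cells writes $Z$ as a sum of positive semidefinite matrices. Each has norm at most $C(Kh_K)^n$, because $\|g\|_\infty^2\le CK^n\|g\|_{L^2}^2$. Applying (6) to each class, conditionally on $G'$, gives

$$\mathbb E'A_K\le C\|\mathbb E'Z\|+C(Kh_K)^n\log3K\le C\|\mathbb E'Z\|+C. \tag{20}$$

For $K\le K_0$, the measure $\mathbb E'\mu=P1$ has density at most $C\sigma^n$ by (15). Hence $\mathbb EA_K\le C\sigma^n$.

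For $K>K_0$, let $N=\lceil K^\theta\rceil$ and $\mu'=\mathbb E'\mu$. Let $\Phi_N(x)=|N^{-1/2}\sum_{j=0}^{N-1}e^{2\pi ijx}|^2$ be the Fejér kernel, and let $\Psi$ be the $n$-fold tensor product of $2\Phi_{2N}-\Phi_N$. Then $0\le\hat\Psi\le1$, with $\hat\Psi(\nu)=1$ for $|\nu|\le N$.

Every translate of $\Psi$ is a linear combination of functions $|g|^2$ with $\|g\|_{L^2}=1$ and frequencies at most $2N$. The absolute values of the coefficients sum to $3^n$, so $\|\mu*\Psi\|_\infty\le3^nA_N$. Splitting $\mu'$ into $\mu'*\Psi$ and the remainder, we obtain

$$\|\mathbb E'Z\|\le3^n\,\mathbb E'A_N+\sum_{N<|\nu|\le4K}|\hat\mu'(\nu)|.$$

By (18), the sum has bounded expectation. Together with (20), this gives $\mathbb EA_K\le C(\mathbb EA_N+1)$. Since $K_0$ is large, $N\le K^{(1+\theta)/2}$. The recursion therefore reaches the range $K\le K_0$ in $O(\log\log K)$ steps, which proves the claim. $\square$

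**Theorem 4.3.** *Under Assumptions 2.1–2.3, for $\sigma\ge\sigma_0$ and $\ell\le\sigma^{-p}$, the operator $L$ is almost surely bounded on $H^s$, and*

$$\mathbb E\|L-P\|_{H^s\to H^s}\le C\sigma^{n/2}\ell^{s/3}.$$

*Proof.* For $K=1,2,4,\dots$, let $\Pi_K$ be the projection onto the frequencies $K\le|\nu|<2K$. Since $L$ and $P$ preserve mass,

$$\|L-P\|_{H^s\to H^s}\le C\sum_KK^s\|\Pi_K(L-P)\|_{H^s\to L^2}. \tag{21}$$

Fix $K$ and write $h=h_K$. For a cell $Q$ define $Y_Q:H^s\to L^2$ by $Y_Q\rho=\Pi_KL(1_Q\rho)$, so that $\Pi_KL=\sum_QY_Q$. We bound the two quantities in (5).

First, every Fourier coefficient of $L(1_Q\rho)$ is at most $\int_Q|\rho|$ in modulus. Therefore

$$\sum_Q\|Y_Q\rho\|_{L^2}^2\le CK^n\sum_Q\Big(\int_Q|\rho|\Big)^2\le C(Kh)^n\|\rho\|_{H^s}^2.$$

Second, Hölder's inequality and the embedding $H^s\subset L^{2n/(n-2s)}$ give $\|\rho\|_{L^2(Q)}\le Ch^s\|\rho\|_{H^s}$. For $g$ in the range of $\Pi_K$ we have $\langle Y_Q\rho,g\rangle=\int_Q\rho\,\overline{g\circ\widetilde T}$, and hence

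$$\sum_Q\|Y_Q^*g\|_{H^s}^2\le Ch^{2s}\sum_Q\int_Q|g\circ\widetilde T|^2\le Ch^{2s}A_K\|g\|_{L^2}^2.$$

All $Y_Q$ map into a space of dimension at most $(4K)^n$. They vanish on the orthogonal complement of the span of the ranges of the $Y_Q^*$, and this span has dimension at most $(4K/h)^n$. So for every realization they can be treated as matrices of these dimensions.

Within each class, the $Y_Q$ are independent given $G'$. Symmetrization bounds $\mathbb E'\|\sum(Y_Q-\mathbb E'Y_Q)\|$ by $2\,\mathbb E'\|\sum\varepsilon_QY_Q\|$. We apply (5) to the signs, sum over the classes and use Lemma 4.2. This yields

$$\mathbb E\|\Pi_K(L-\mathbb E'L)\|_{H^s\to L^2}\le C\Big(\log\frac Kh\Big)^C\Big((Kh)^{n/2}+\sigma^{n/2}h^s\Big). \tag{22}$$

If $K\le K_0$, then $\mathbb E'L=P$. If $K>K_0$, then

$$\|\Pi_K\mathbb E'L\|_{L^2\to L^2}^2\le\sum_{K\le|\nu|<2K}\int\big|\mathbb E'\chi_\nu(\widetilde T(w))\big|^2dw,$$

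whose expectation is at most $C_qK^{-q}$ for every $q$, by (18). Jensen's inequality gives the same bound for $\Pi_KP$. These terms contribute at most $C\ell^s$ to the expectation of (21).

It remains to sum (22) with the weights $K^s$. For $K\le K_0$, both $K^s(Kh)^{n/2}$ and $(Kh)^s$ are at most $\ell^{s/2}$, because $s\le n/4$. For $K>K_0$ they equal $\ell^{n/2}K^{-s}$ and $\ell^sK^{-(\gamma-1)s}$, respectively. The total is thus at most $C\sigma^{n/2}\ell^{s/2}(\log\ell^{-1})^C\le C\sigma^{n/2}\ell^{s/3}$. $\square$

*Proof of Theorem 2.5.* Let $\kappa=s/12$, so that $\ell^\kappa\le\sigma^{-n-3}$. By Theorem 4.3, Markov's inequality and (11), with probability at least $1-\ell^\kappa$ the event $\mathcal E$ holds and

$$\|L-P\|_{H^s\to H^s}\le\ell^{s/6}\le\sigma^{-2n-6}.$$

Fix such a realization. Then $L$ is the transfer operator of $T$.

By (15) and (16), $\|P^k\rho\|_{H^s}\le C\sigma^n\lambda^k\|\rho\|_{H^s}$ for functions of mean zero, where $\lambda=1-c\sigma^{-2}$. On this subspace define

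$$\|\rho\|_\circ:=\sup_{k\ge0}\lambda^{-k}\|P^k\rho\|_{H^s}.$$

This norm lies between $\|\rho\|_{H^s}$ and $C\sigma^n\|\rho\|_{H^s}$, and $P$ contracts it by the factor $\lambda$. Hence $L$ contracts it by $\lambda+C\sigma^{-n-6}$. For large $\sigma$ we conclude that

$$\|L^k\rho\|_{H^s}\le C\sigma^ne^{-ck/\sigma^2}\|\rho\|_{H^s}\qquad\text{whenever }\int\rho=0. \tag{23}$$

Consequently, the densities $L^k\rho_P$ converge to the invariant density

$$\rho_*=\rho_P+\sum_{k\ge0}L^k(L-P)\rho_P.$$

Since $\|\rho_P\|_{H^s}\le C\sigma^n$ by (15), we have $\|\rho_*-\rho_P\|_{H^s}\le C\sigma^{-4}$. Lemma 3.2 now gives the estimate in (a), and (23) applied to $\rho_0-\rho_*$ gives (b).

Because $L1$ is a function, preimages of null sets under $T$ are null, and $L$ is a contraction on $L^1$. As $H^s$ is dense in $L^1$,

$$L^k\rho\to\rho_*\int\rho\quad\text{in }L^1,\qquad\text{for every }\rho\in L^1. \tag{24}$$

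This proves uniqueness. Applied to $1_B\rho_*$ for an invariant set $B$, it also proves ergodicity.

By Birkhoff's theorem, the set $B$ of starting points for which the limit in (c) holds has $\rho_*$-measure one. Since $T^{-1}B=B$, its Lebesgue measure equals $\int_BL^k1$ for every $k$, and this tends to one by (24).

Finally, by Fubini's theorem, the set where $J$ is rank deficient is almost surely null. So are all of its preimages, and almost every orbit avoids it. $\square$

## 5. DESIRABLE AND UNDESIRABLE DIVERGENCE

We first show that, for the models (3), being a local minimizer says almost nothing about the quality of an estimate.

**Proposition 5.1.** *Let Assumptions 2.1 and 2.2 hold, with $\sigma\ge\sigma_0$ and $\ell\le\sigma^{-2}$. With probability at least $1-\ell$, every ball of radius $C\ell\log(1/\ell)$ contains a local minimizer of $f$.*

*Proof.* Fix $w$ and let $v=\nabla\phi(\bar F(w))$. On the unit ball, the field $g(x):=v^\top G(w+\ell x)/\|v\|$ has covariance $R$. In particular, $g(0)$ is independent of the values on the unit sphere. Hence, with probability at least some $c>0$, we have both $g(0)\le\min_{\|x\|=1}g(x)-1$ and $\sup_{\|x\|\le1}\|G(w+\ell x)\|\le C$. On this event,

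$$f(w+\ell x)=\bar f(w)+a\big(\|v\|g(x)+O(\sigma^{-1}+a)\big).$$

For large $\sigma$, the minimum of $f$ over this ball is therefore attained in its interior. These events are independent for centers at distance at least $3\ell$. Cover the torus by at most $\ell^{-n}$ cubes of side $C\ell\log(1/\ell)$. Each contains at least a large multiple of $\log(1/\ell)$ such centers, and a union bound finishes the proof. $\square$

By Theorem 2.5(c), almost no orbit converges to any of these minimizers. Instead, the orbits follow the trend.

**Corollary 5.2.** *In the setting of Theorem 2.5, with probability at least $1-\ell^\kappa$, almost every orbit satisfies*

$$\liminf_{k\to\infty}f(w_k)\le\min f+C\sigma^{-2/n}.$$

*For least squares and levels $\min\bar f<t_1<t_2$, the asymptotic fraction of iterations with $\bar f(w_k)\ge t_2$ is, for almost every orbit, at most*

$$\frac{(t_1/t_2)^{m-n}}{\operatorname{vol}\{\bar f\le t_1\}}+C\sigma^{-1/2}.$$

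*Proof.* Let $U$ be the ball of radius $\varrho$ around a global minimizer of $\bar f$. By Theorem 2.5(a), $\int_U\rho_*\ge c\varrho^n-C\sigma^{-1/2}\varrho^{n/2}$. This is positive if $\varrho$ is a large multiple of $\sigma^{-1/n}$, so almost every orbit visits $U$ infinitely often. On $U$ we have $\bar f\le\min\bar f+C\varrho^2$. On the event $\mathcal E$ we also have $|f-\bar f|\le C\ell^{1/4}\le C\sigma^{-2}$. This proves the first claim.

For the second, note that $\int\bar f^{-(m-n)}\ge t_1^{-(m-n)}\operatorname{vol}\{\bar f\le t_1\}$, and apply parts (a) and (c) together with (4). $\square$

**Example 5.3.** Add fine structure as in Theorem 2.5 to Example 1.1. Then $\rho_{\rm eq}\propto\bar f^{-11}$, which is about $1.5\cdot10^9$ times larger at the true delay than at either bad minimum. Almost every orbit follows this law up to $O(\sigma^{-1/2})$, including orbits that start near the bad minima of the trend.

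On the torus the iterates cannot escape. On $\mathbb R^n$, the outcome depends on the number of measurements per parameter. The following result concerns a scaling limit, and it allows smooth fine structure.

**Theorem 5.4.** *Consider least squares on $\mathbb R^n$ with $m\ge n+2$. Let $\bar F$ be smooth, with bounded Jacobian and $\|\bar F(w)\|\ge c(1+\|w\|)$. Let $G$ satisfy Assumption 2.2 without periodization. Fix $w_0$, and let $\sigma\to\infty$ with $\sigma^4a^n\to0$. Then the linear interpolation of $k/\sigma^2\mapsto w_k$ converges in law, on bounded time intervals, to the solution of*

$$dx_t=-\frac1m\nabla\bar f(x_t)\,dt+\sqrt{\frac{2\bar f(x_t)}{m(m-n-1)}}\;dB_t,\qquad x_0=w_0, \tag{25}$$

*where $B_t$ is a standard Brownian motion. If $m>3n/2$, this diffusion is positive recurrent with stationary density (4). If $m=3n/2$, it is null recurrent. If $m<3n/2$, then $\|x_t\|\to\infty$ almost surely.*

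*Proof.* The coefficients of (25) are smooth and grow at most linearly, so there is a unique global solution.

The pointwise estimates of Section 3.1 hold uniformly on compact sets, with any measurable choice of the reflection $O$. By (12) and (13), the step $d$ of the Markov chain satisfies, locally uniformly,

$$\sigma^2\mathbb Ed\to b,\qquad\sigma^2\mathbb E[dd^\top]\to2DI,\qquad\sigma^2\mathbb E\|d\|^{5/2}\to0,$$

with $b$ and $D$ as in (9). These conditions and the well-posedness of (25) imply convergence of the interpolated chain [13, Thm. 11.2.3].

Now stop at time $\sigma^2t$ or on leaving a fixed ball. The coupling in the proof of Theorem 3.3 fails before then with probability $O(\sigma^4a^n)$. The projection defining $\xi$ is active at one of the coupled iterates with probability $O(\sigma^2e^{-c/a^2})$. Both tend to zero. Letting the radius of the ball grow transfers the convergence to the GN iterates.

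With $\rho=\bar f^{-(m-n)}$, the generator of (25) is $\rho^{-1}\operatorname{div}(D\rho\nabla\,\cdot\,)$. Such a diffusion is recurrent exactly if the capacity

$$\inf\Big\{\int D\rho\,\|\nabla\psi\|^2:\ \psi\in C_c^\infty,\ \psi=1\text{ on the unit ball}\Big\}$$

vanishes, and otherwise it tends to infinity. In the recurrent case it is positive recurrent exactly if $\rho$ is integrable [12, Chaps. 2, 4 and 6].

Here $D\rho$ is comparable to $(1+\|w\|)^{-2(m-n-1)}$. By comparison with this radial weight, the capacity vanishes exactly if

$$\int_1^\infty\varrho^{\,1-n+2(m-n-1)}\,d\varrho=\infty,$$

that is, if $m\ge3n/2$. Finally, $\rho$ is integrable exactly if $2(m-n)>n$. $\square$

**Example 5.5.** Let $\bar F(w)=Aw-\eta$ with $A$ of full column rank, minimizer $\hat w$ and minimal residual sum of squares $\mathrm{RSS}_{\min}>0$. For $m>3n/2$, the density (4) is a multivariate Student distribution centered at $\hat w$, with $2m-3n$ degrees of freedom. If $2m-3n>2$, its covariance is

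$$\frac{\mathrm{RSS}_{\min}}{2m-3n-2}\,(A^\top A)^{-1}.$$

For $m\gg n$ this is about half of the usual covariance estimate of $\hat w$. In equilibrium, the fluctuations of the limiting iteration are then smaller than the statistical uncertainty of the estimator.

## 6. CONCLUSIONS

We described the global behavior of full-step Gauss-Newton methods on models with small, steep Gaussian fine structure and nonzero residual. On the torus, with $m\ge n+2$, rough fine structure and well separated scales, the deterministic iteration is ergodic and exponentially mixing with high probability. For least squares its equilibrium is approximately $\mathrm{RSS}^{-(m-n)}$. This gives desirable divergence a global meaning: almost every orbit avoids convergence to the spurious minimizers and weights each parameter by the fit of the underlying trend. For linearly growing trends on $\mathbb R^n$, the limiting diffusion has an equilibrium exactly if $m>3n/2$.

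The results do not make GN an efficient global optimizer, since the constants depend on the dimensions and on the barriers of the trend. For twice differentiable fine structure we have proved only finite-horizon statements, and deterministic oscillations such as those in the tutorial example of [10] are not covered. Infinite horizons for such models remain open, as do constraints and Sequential Convex Programming with nonquadratic losses.
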